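# The approximability of continuous-discrete bilevel network problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a continuous-discrete bilevel network problem a leader pays for changing the edge weights of a follower, who then chooses a feasible subgraph of minimum total weight. We consider unrestricted changes measured in a weighted $L_1$-norm, with nonnegative leader's weights. We classify all problems that arise by adding finitely many types of local constraints to one side of the assignment problem. With unit costs, the bilevel problem is solvable in polynomial time if every type is of flow type. In every other case it is NP-hard to approximate within any factor below $3/2$.

We also determine exact approximation thresholds for cost coefficients in $[1,\rho]$. The threshold is $\rho$ for assignments and $3\rho/2$ for perfect matchings, $f$-factors and $T$-joins. If all types are generalized matroids, it is $\kappa\rho$, where $\kappa$ is a geometric parameter of the types. For a matroid, $\kappa$ is an integer given by the largest minor of an explicit form. For bipartite matchings that need not be perfect, no constant factor is achievable unless P = NP, even with unit costs.

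## 1 Introduction

Bilevel optimization describes two decision makers who act one after the other. The leader moves first and has to anticipate the optimal answer of the follower. Gassner [8] introduced a combinatorial model of this kind, the continuous-discrete bilevel network problem (CDBP). The follower solves a network problem. The leader may change the follower's weights at a price, and minimizes this price plus his own evaluation of the follower's solution.

Gassner's aim was to separate easy from hard network problems. She gave general sufficient conditions and applied them to spanning trees, paths, cuts and assignments. If both the price and the follower's objective are sums, all four problems are NP-hard. She pointed out that most of these results rely on arbitrary cost coefficients, and asked what happens for unit costs. This leaves two basic questions. For which network problems can the leader steer the follower efficiently? And how well can he do for the others?

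The closest earlier work concerns inverse optimization, where a prescribed solution has to be made optimal. Zhang and Liu [20] and Ahuja and Orlin [1] expressed the $L_1$-cost of doing so by linear programming duality. For assignments with unit costs, it equals the amount by which the prescribed solution misses the optimum [1].

In partial inverse problems only some edges are prescribed or forbidden. Yang and Zhang [19] solved the partial inverse assignment problem with unit costs in polynomial time. That problem is NP-hard with bounds on the changes (Yang [18]), and so is its version with forbidden edges and arbitrary costs (Gassner [9]). The partial inverse minimum cut problem is NP-hard even with unit costs [10]. Recent work treats changes in one direction (Ley and Merkert [14]), matroids (Bérczi, Mendoza-Cadena and Soto [3]) and NP-hard follower's problems (Grüne et al. [11]). These results concern exact solvability. We are not aware of earlier approximation thresholds for the problems studied here.

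We describe a network problem by constraints at its vertices. This is the setting of edge constraint satisfaction, studied by Feder [5], Feder and Ford [6] and Kazda, Kolmogorov and Rolínek [12]. It captures assignments, flows with unit capacities, matchings in general graphs and degree-constrained subgraphs.

There is a simple algorithm for the leader: choose a solution of minimum total leader's and follower's weight, and make it optimal as cheaply as possible. The guarantee of this algorithm follows quickly from the duality in [1]. Our main result is a converse. *Whatever factor this analysis loses at a single vertex, it is NP-hard to lose less on the whole network* (Theorem 3.7). This gives a complexity dichotomy for unit costs for every extension of the assignment problem by finitely many local constraints. It also shows that the simple algorithm is best possible, unless P = NP, for generalized matroid constraints and for perfect matchings. In particular, bipartite and general perfect matching have different complexity for the leader.

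Section 2 defines the model. Section 3 contains the algorithm, the hardness theorem and the dichotomy. Section 4 applies them to matching and matroid intersection problems.

## 2 Problem Formulation

Let $\mathcal F\subseteq 2^E$ be the family of feasible solutions of a network problem, and write $w(F)=\sum_{e\in F}w_e$. CDBP is the problem

$$
\begin{aligned}
\min_{\delta\in\mathbb R^E,\ F\in\mathcal F}\quad&\sum_{e\in E}c_e|\delta_e|+\bigotimes_{e\in F}^{\ell}w^\ell_e\\
\text{s.t.}\quad&F\text{ minimizes }w^f+\delta\text{ over }\mathcal F .
\end{aligned}
$$

As in [8], ties are broken in favour of the leader. The composition $\otimes^\ell$ is the sum or the maximum, with value $0$ on the empty set, and all our results hold for both. All data are rational, and $w^\ell\ge0$.

We fix a rational number $\rho\ge1$ and assume $1\le c_e\le\rho$ for all $e$. After scaling, this covers all positive cost vectors whose largest entry is at most $\rho$ times the smallest. Unit costs are the case $\rho=1$.

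A $\beta$-approximation algorithm, where $\beta\ge1$, returns a solution of value at most $\beta$ times the optimum whenever $\mathcal F\neq\emptyset$. A problem has *threshold* $\alpha$ if it has a polynomial time $\alpha$-approximation algorithm and is NP-hard to approximate within every $\beta<\alpha$.

**Inverse cost.** For $F\in\mathcal F$ define

$$
\operatorname{gap}(F,w)=w(F)-\min_{F'\in\mathcal F}w(F'),\qquad
\operatorname{inv}_c(F,w)=\min\Big\{\sum_e c_e|\delta_e| : F\text{ minimizes }w+\delta\Big\}.
$$

For unit costs we write $\operatorname{inv}$. Let $K_F$ be the cone generated by the vectors $\chi^{F'}-\chi^F$ with $F'\in\mathcal F$. Then $F$ minimizes $w+\delta$ if and only if $(w+\delta)^\top d\ge0$ for all $d\in K_F$. Linear programming duality gives (cf. [1])

$$
\operatorname{inv}_c(F,w)=\max\{-w^\top d : d\in K_F,\ |d_e|\le c_e\text{ for all }e\}. \tag{1}
$$

In particular,

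$$
\operatorname{gap}\le\operatorname{inv}\le\operatorname{inv}_c\le\rho\operatorname{inv}. \tag{2}
$$

Let $\kappa(\mathcal F)$ be the smallest $\kappa\ge1$ such that $\operatorname{inv}(F,w)\le\kappa\operatorname{gap}(F,w)$ for all $F$ and $w$.

The partial anti-inverse problem (PAIP) of [8] is to minimize $\operatorname{inv}_c(F,w)$ over the solutions $F$ that avoid a given set $J^-$ of *forbidden* edges. If such a solution exists, the optimum is at most $\rho\|w\|_1$. We then obtain a CDBP instance with the same optimum by setting $w^f=w$, with $w^\ell_e=\rho\|w\|_1+1$ on $J^-$ and $w^\ell_e=0$ elsewhere. It therefore suffices to prove hardness of approximating the optimal value of PAIP.

**Local constraints.** A *type* is a nonempty family $R$ of subsets of a finite set $Q$ of *ports*. Let $\Gamma$ be a finite set of types.

An instance of the *$\Gamma$-assignment problem* is a bipartite graph. Every right vertex is *plain*. Every left vertex is either plain or has a type from $\Gamma$, whose ports are identified with its incident edges. An edge set is feasible if it contains exactly one edge at every plain vertex and induces a member of $R$ at every vertex of type $R$. For $\Gamma=\emptyset$ this is the assignment problem. We put $\kappa(\Gamma)=\max_{R\in\Gamma}\kappa(R)$ and $\kappa(\emptyset)=1$.

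We distinguish three classes of types.

- A *flow type* is a direct sum of cardinality constraints $\{X\subseteq Q':|X|=k\}$ and free ports $\{\emptyset,\{p\}\}$. With such types the follower solves a network flow problem.
- A *generalized matroid* (Tardos [17]) is a family $\{B\cap Q: B\text{ a basis of }M\}$, where $M$ is a matroid on a superset of $Q$.
- A *delta-matroid* (Bouchet [4]) is a type with the following exchange property: for $X,Y\in R$ and $p\in X\triangle Y$ there is $r\in X\triangle Y$, possibly $r=p$, with $X\triangle\{p,r\}\in R$.

Each class is contained in the next. We identify a matroid with its family of bases.

A *minor* of a type is obtained by fixing some ports to their values in one member, keeping the members that agree with these values, and removing the fixed ports. Minors of delta-matroids are delta-matroids. For matroids this is the usual notion of a minor.

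## 3 The approximability of general bilevel network problems

### 3.1 A sufficient condition for approximability

**Proposition 3.1.** *Consider a network problem that is solvable in polynomial time for arbitrary rational weights. If $\kappa(\mathcal F)\le\kappa$ for all its instances, then CDBP has a polynomial time $\kappa\rho$-approximation algorithm.*

*Proof.* For a given $F$, an optimal modification $\delta$ can be computed in polynomial time [1]. It remains to choose $F$.

Let $\lambda(F)\ge0$ be the leader's evaluation of $F$. We choose $F$ to minimize $\lambda(F)+\operatorname{gap}(F,w^f)$. If $\lambda$ is a sum, this means minimizing $w^\ell+w^f$. If $\lambda$ is a maximum, then for every $t\in\{0\}\cup\{w^\ell_e:e\in E\}$ we minimize $w^f$ over the solutions that use only edges with $w^\ell_e\le t$, and keep the best candidate.

By (2), the value $\lambda(F)+\operatorname{gap}(F,w^f)$ is a lower bound on the optimum. The leader's actual value $\lambda(F)+\operatorname{inv}_c(F,w^f)$ is at most $\kappa\rho$ times this bound. □

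Let $P(\mathcal F)$ be the convex hull of the incidence vectors of $\mathcal F$. By (1) and the separation theorem,

$$
\kappa(\mathcal F)\le\kappa\iff \chi^F+d/\kappa\in P(\mathcal F)\ \text{ for all }F\in\mathcal F\text{ and }d\in K_F\text{ with }\|d\|_\infty\le1. \tag{3}
$$

For such $d$, the point $\chi^F+d$ lies in $[0,1]^E$ and satisfies every valid inequality that is tight at $\chi^F$. Hence $\kappa(\mathcal F)$ is finite. It equals $1$ if $P(\mathcal F)$ is described by equations and the bounds $0\le x\le1$. This holds for plain vertices and for flow types.

**Lemma 3.2.** *If all types in $\Gamma$ are generalized matroids, then the $\Gamma$-assignment problem is solvable in polynomial time, and every feasible instance satisfies $\kappa(\mathcal F)\le\kappa(\Gamma)$.*

*Proof.* Represent the constraint at every left vertex by a matroid, using additional elements where necessary, and let $M_1$ be the direct sum of these matroids. Let $M_2$ be the partition matroid that allows one edge at every right vertex and leaves the additional elements unrestricted. The feasible solutions are the projections of those common independent sets that are bases of $M_1$ and cover all right vertices.

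By Edmonds' matroid intersection theorem, the intersection of two matroid polytopes is integral, and one can optimize over it in polynomial time [16, Chapter 41]. The sets just described form a face of this intersection. Hence $P(\mathcal F)$ consists of the vectors whose restriction to each vertex lies in the polytope of that vertex. A vector in $K_F$ restricts to a vector in the corresponding cone of each vertex, so (3) gives the bound. □

### 3.2 Reduction to a single exchange

The hardness proof will force the leader to put each vertex of a given type into one of two states. We can enforce this if the two states differ by a single exchange. We now show that such pairs of states already determine $\kappa$.

Let $R$ be a type on $Q$, let $F\in R$, and let $w$ be a weight vector. Put
$$R_F=\{X\subseteq Q:F\triangle X\in R\}.$$
Define the *gain* of a port by $g_p=w_p$ for $p\in F$ and $g_p=-w_p$ otherwise, so that $g(X)=w(F)-w(F\triangle X)$. Then $\operatorname{gap}(F,w)=\max_{X\in R_F}g(X)$. By (1) and duality,

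$$
\begin{aligned}
\operatorname{inv}(F,w)&=\max\Big\{\sum_{X\in R_F}\mu_X\,g(X):\mu\ge0,\ \sum_{X\ni p}\mu_X\le1\text{ for all }p\Big\}\\
&=\min\{y(Q):y\ge0,\ y(X)\ge g(X)\text{ for all }X\in R_F\}.
\end{aligned}\tag{4}
$$

Call $(F,w)$ *elementary* if its gap is positive and is attained by a set $C\in R_F$ of one of the forms

$$
C=\{p^*\},\qquad\text{or}\qquad C=\{p^*,r\}\ \text{ with }\{r\}\notin R_F. \tag{5}
$$

In both cases, every nonempty member of $R_F$ contained in $C$ contains $p^*$.

A pair in a minor of $R$ extends to a pair in $R$ by giving the fixed ports a very negative gain. The gap stays the same, the inverse cost does not decrease, and an elementary pair remains elementary. In particular, $\kappa$ does not increase when passing to a minor.

The next lemma is well known. We include its short proof.

**Lemma 3.3.** *Let $R$ be a delta-matroid. If $F\in R$ does not minimize $w$, then some $X\in R_F$ with $|X|\le2$ has positive gain.*

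*Proof.* The family $R_F$ is a delta-matroid containing $\emptyset$. Let $Y\in R_F$ be a smallest set of maximum gain, and let $p\in Y$ maximize $|g_p|$. For some $r\in Y$, the set $Y\setminus\{p,r\}$ lies in $R_F$. Its gain is smaller than $g(Y)$, so $g(\{p,r\})>0$, and thus $g_p>0$. This applies to every maximizer of $|g_p|$ in $Y$. Hence $g_{r'}>-g_p$ for all $r'\in Y$. An exchange from $\emptyset$ towards $Y$ gives a set $\{p,r'\}\in R_F$ with $r'\in Y$, and its gain is positive. □

**Lemma 3.4.** *Let $R$ be a delta-matroid and $\tau\ge1$. If $\operatorname{inv}\le\tau\operatorname{gap}$ holds for all elementary pairs of $R$, then $\kappa(R)\le\tau$.*

*Proof.* The hypothesis passes to minors, so we use induction on $|Q|$. Consider a pair $(F,w)$ with gap $s$. If $s=0$ there is nothing to prove, so let $s>0$.

If some singleton in $R_F$ has positive gain, let $C$ be a singleton of maximum gain in $R_F$. Otherwise let $C$ be a two-element member of maximum gain. By Lemma 3.3, $g(C)>0$. In the second case $C$ contains a port $r$ with $g_r>0$, and so $\{r\}\notin R_F$. Thus $C$ has the form (5). Moreover,

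$$
g(X)\le g(C)\quad\text{for all }X\in R_F\text{ with }|X|\le|C|. \tag{6}
$$

In the minor $R'=\{X\setminus C: C\subseteq X\in R_F\}$, the maximum gain is at most $s-g(C)$. By induction and (4), there is $y'\ge0$, zero on $C$, with
$$y'(X)\ge g(X)\text{ for all }X\in R',\qquad y'(Q)\le\tau\,(s-g(C)).$$

Put $g'=g-y'$. We claim that $C$ maximizes $g'$ over $R_F$. By Lemma 3.3 it suffices to consider $X\in R_F$ with $|X\triangle C|\le2$.

- If $X\supseteq C$, then $g'(X)\le g'(C)$ by the choice of $y'$.
- Otherwise $X$ omits a port of $C$, and hence $|X|\le|C|$. By (6), $g'(X)\le g(X)\le g(C)=g'(C)$.

So the gains $g'$ define an elementary pair with gap $g(C)$. By hypothesis there is $y''\ge0$ with $y''(X)\ge g'(X)$ on $R_F$ and $y''(Q)\le\tau g(C)$. The vector $y'+y''$ is feasible in (4), and its value is at most $\tau s$. □

The proof preserves rationality, so it is enough to assume the hypothesis for rational weights.

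### 3.3 Hardness of approximation

We reduce from a problem about lists. An instance consists of sets $U$ and $\Sigma$, a set $Z$ of *resources*, and a list $L(u,a)\subseteq Z$ for every $u\in U$ and $a\in\Sigma$. A *choice* is a map $\sigma:U\to\Sigma$. It selects the lists $L(u,\sigma(u))$.

**Lemma 3.5.** *For every fixed $\varepsilon=1/m$ with an integer $m\ge3$, it is NP-hard to distinguish the following cases.*

- *Yes: for some choice, the union of the selected lists has at most $\varepsilon|U|$ elements.*
- *No: for every choice, at least $(1-\varepsilon)|U|$ of the selected lists have distinct representatives.*

*Proof.* A Label Cover instance is a bipartite graph with sides $U$ and $V$, regular on each side, with a map $\pi_{uv}:\Sigma\to\Sigma'$ for every edge. Labels $a$ at $u$ and $b$ at $v$ satisfy the edge $uv$ if $\pi_{uv}(a)=b$. For every $\eta>0$ there are alphabets for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most an $\eta$-fraction can be satisfied [2, 7, 15]. We take $\eta<\varepsilon^3/4$.

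Replace each left vertex by $m|V|$ copies and each right vertex by $|U|$ copies. Join all copies of adjacent vertices, using the same map. This preserves regularity. It also preserves the optimal fraction, as one sees by choosing a random copy of each vertex. We may therefore assume $|V|=\varepsilon|U|$.

Let $Z=V\times\Sigma'$ and
$$L(u,a)=\{(v,\pi_{uv}(a)):v\text{ is adjacent to }u\}.$$
A labelling that satisfies all edges selects lists whose union has at most $|V|=\varepsilon|U|$ elements.

Now suppose that a choice $\sigma$ violates the No condition. By König's theorem there are $U_0\subseteq U$ and $Z_0\subseteq Z$ with $|U_0|+|Z_0|<(1-\varepsilon)|U|$ such that $L(u,\sigma(u))\subseteq Z_0$ for all $u\notin U_0$. Since $|Z_0|<|V|/\varepsilon$, at most $\varepsilon|V|/2$ vertices $v$ occur in more than $2/\varepsilon^2$ pairs of $Z_0$. By regularity, at least an $\varepsilon/2$-fraction of the edges join $U\setminus U_0$ to the other vertices of $V$.

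We apply the usual random decoding. Label $U$ by $\sigma$, and give each $v$ a random label $b$ with $(v,b)\in Z_0$, if there is one. Each of the above edges is satisfied with probability at least $\varepsilon^2/2$. So some labelling satisfies a fraction of at least $\varepsilon^3/4>\eta$ of the edges. □

We build our instances from *blocks*. For $F\in R$, the block $B(R,F)$ contains a left vertex of type $R$, whose port edges lead to distinct right vertices.

- If $p\in F$, the right end of the port edge $p$ is the *terminal* $p$ of the block.
- If $p\notin F$, the right end is joined by a second edge to a new plain left vertex, and this new vertex is the terminal $p$.

The edge of the block at a terminal is called its *stem*. Only terminals receive edges from outside the block.

In a feasible solution, the chosen port edges form a set $F\triangle X$ with $X\in R_F$. We call $X$ the *state* of the block. A block in state $X$ covers precisely the terminals outside $X$. Note also that terminal $p$ is a right vertex if and only if $p\in F$.

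**Lemma 3.6.** *Let $R$ be a type with a rational elementary pair $(F_0,w_0)$, and let $\tau=\operatorname{inv}(F_0,w_0)/\operatorname{gap}(F_0,w_0)$. Then the optimal value of PAIP for $\{R\}$-assignments is NP-hard to approximate within any $\beta<\tau\rho$.*

*Proof.* Scale $w_0$ so that the gap is $1$, and let $C$ and $p^*$ be as in (5). By (4) there are nonempty sets $X_1,\dots,X_h\in R_{F_0}$ and numbers $0<\mu_i\le1$ with

$$
\sum_{i:\,p\in X_i}\mu_i\le1\quad\text{for all }p\in Q,\qquad\sum_i\mu_i\,g(X_i)=\tau. \tag{7}
$$

All these data are constants. Given an instance of Lemma 3.5, we build a graph from three parts.

1. *Choice blocks.* For all $u\in U$ and $a\in\Sigma$, take a copy $B_{u,a}$ of $B(R,F_0)$. Its port edges carry the weights $w_0$.
2. *Selectors.* For all $u\in U$ and $p\in C$, take a plain vertex $t_{u,p}$. For each $a\in\Sigma$, take a plain vertex $s_{u,a,p}$ adjacent to $t_{u,p}$ and to terminal $p$ of $B_{u,a}$. The latter edge is called a *switch*.
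3. *Resource blocks.* For all $z\in Z$ and $i\le h$, take a copy $B'_{z,i}$ of $B(R,F_0\triangle X_i)$. Whenever $z\in L(u,a)$ and $p\in X_i$, join terminal $p$ of $B'_{z,i}$ to terminal $p$ of $B_{u,a}$ by a forbidden edge.

The two ends of a forbidden edge lie on opposite sides, because $p$ belongs to exactly one of $F_0$ and $F_0\triangle X_i$. The terminals served by one selector all lie on the same side. So the graph is bipartite, and all typed vertices are on the left.

All edges other than the port edges of choice blocks have weight $0$. Switches have cost coefficient $1$, and all other edges have cost coefficient $\rho$.

*The solutions without forbidden edges.* In such a solution every resource block has state $\emptyset$, and every choice block has a state contained in $C$.

Fix $u$ and $p\in C$. The vertex $t_{u,p}$ covers exactly one of the vertices $s_{u,a,p}$, and the others use their switches. Hence exactly one of the blocks $B_{u,a}$ has a state that omits $p$. Let $B_{u,\sigma(u)}$ be this block for $p=p^*$. By (5), its state is $\emptyset$. All other blocks $B_{u,a}$ must then have state $C$.

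Conversely, every choice $\sigma$ determines a feasible solution $F_\sigma$ in this way. We call the blocks $B_{u,\sigma(u)}$ *selected*. The optimum of PAIP is $\min_\sigma\operatorname{inv}_c(F_\sigma,w)$.

*The Yes case.* Let $\sigma$ select lists whose union $Z^*$ has at most $\varepsilon|U|$ elements. Define $\delta$ as follows.

- Raise by $1$ the switch at terminal $p^*$ of every selected block. These switches are not in $F_\sigma$.
- Lower by $1$ all stems of the blocks $B'_{z,i}$ with $z\in Z^*$. These stems are in $F_\sigma$.

The cost is at most $(1+\rho h|Q|\varepsilon)|U|$.

Let $F$ be any feasible solution, possibly with forbidden edges. Let $j$ be the number of selected blocks whose state in $F$ is nonempty. In $F_\sigma$, the unselected choice blocks already have the state $C$ of minimum weight. A selected block can gain at most $1$. Therefore $w(F)\ge w(F_\sigma)-j$.

Consider one of these $j$ blocks. By (5), its state contains $p^*$ or a port outside $C$. The corresponding terminal is covered in $F$ by a raised switch or by a forbidden edge. In the second case, the other end of the forbidden edge is a terminal whose stem was lowered, and this stem is not in $F$. Different blocks yield different switches or stems, since terminals are plain. Hence $\delta(F)\ge\delta(F_\sigma)+j$.

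So $F_\sigma$ minimizes $w+\delta$, and the optimum is at most $(1+\rho h|Q|\varepsilon)|U|$.

*The No case.* Let $\sigma$ be any choice. There are a set $U'\subseteq U$ with $|U'|\ge(1-\varepsilon)|U|$ and distinct resources $z(u)\in L(u,\sigma(u))$ for $u\in U'$.

For $u\in U'$ and $i\le h$, modify $F_\sigma$ by putting both $B_{u,\sigma(u)}$ and $B'_{z(u),i}$ into state $X_i$ and adding the forbidden edges between them. The resource block may take this state, because its port edges then form the set $F_0\in R$. The added edges cover exactly the terminals that were uncovered. So we obtain a feasible solution $F_{u,i}$. Put

$$
d=\rho\sum_{u\in U'}\sum_{i\le h}\mu_i\big(\chi^{F_{u,i}}-\chi^{F_\sigma}\big)\in K_{F_\sigma}.
$$

The vector $d$ vanishes on all selector edges, and in particular on the switches. On the edges of choice blocks, $|d_e|\le\rho$ by (7). A forbidden edge or an edge of a resource block occurs in at most one term, because the resources $z(u)$ are distinct. Thus $|d_e|\le c_e$ for all $e$. By (1) and (7),

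$$
\operatorname{inv}_c(F_\sigma,w)\ge-w^\top d=\rho\tau|U'|\ge(1-\varepsilon)\rho\tau|U|.
$$

For sufficiently small $\varepsilon$, the ratio of the bounds in the two cases exceeds $\beta$. □

**Theorem 3.7.** *Let $\Gamma$ be a finite set of delta-matroids. Then PAIP and CDBP for $\Gamma$-assignments are NP-hard to approximate within any $\beta<\kappa(\Gamma)\rho$. This holds even if all cost coefficients lie in $\{1,\rho\}$ and the follower's weights come from a fixed finite set.*

*Proof.* Suppose first that $\beta\ge\rho$. By Lemma 3.4, some $R\in\Gamma$ has an elementary pair with ratio $\tau>\beta/\rho$, and Lemma 3.6 applies.

If $\beta<\rho$, apply Lemma 3.6 to $R=\{\{1\},\{2\}\}$ with $F_0=\{1\}$ and $w_0=(1,0)$. Here $\tau=1$, and a vertex of type $R$ is just a plain vertex of degree two. □

The construction also applies to matchings in general graphs.

**Corollary 3.8.** *PAIP and CDBP for perfect matchings are NP-hard to approximate within any $\beta<3\rho/2$.*

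*Proof.* Let $R$ consist of the odd subsets of $Q=\{1,2,3\}$. Take $F_0=Q$ and $w_0=(\frac12,\frac12,\frac12)$. The nonempty members of $R_{F_0}$ are the three pairs, and each has gain $1$. So $(F_0,w_0)$ is elementary, and (7) holds for the three pairs with $\mu_i=1/2$ and $\tau=3/2$.

In the graph of Lemma 3.6, replace every vertex of type $R$ by a triangle with one port edge at each corner. Give the triangle edges weight $0$ and cost coefficient $\rho$. A set of port edges extends to a matching that covers the triangle if and only if it is odd, and then the extension is unique. So the feasible solutions correspond to the perfect matchings of the new graph.

The Yes case is unchanged. In the No case, every triangle edge occurs in at most one term of $d$, so $|d_e|\le\rho/2$ on these edges. □

### 3.4 Characterization of the easy cases

For $k\ge1$, let $\Theta_k$ be the graphic matroid of a path with $k$ edges whose ends are joined by $k$ further parallel edges. Take the path as $F$, with weight $1$ on its edges and weight $0$ on the others. The gap is $1$, and there are $k$ disjoint exchanges of gain $1$. By (4),

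$$\kappa(\Theta_k)\ge k. \tag{8}$$

The *exchange graph* of a basis $F$ of a matroid joins $e\in F$ to $f\notin F$ if $F-e+f$ is a basis. Its connected components are the components of the matroid [13].

**Lemma 3.9.** *A delta-matroid $R$ that is not a flow type satisfies $\kappa(R)\ge2$ or has a minor $\{\emptyset,\{p,q\}\}$ on two ports.*

*Proof.* Assume that neither alternative holds. Then no minor on two ports has exactly three members. Indeed, seen from the member opposite to the missing set, such a minor is $\{\emptyset,\{p\},\{q\}\}$, and unit gains give gap $1$ and inverse cost $2$.

*We first split off the free ports.* Suppose that $\{e\}\in R_F$ for some $F\in R$. We show that this holds for all $F\in R$. By the exchange property, any two members are connected by steps $F\to F\triangle D$ in which $|D|=1$, or $D=\{p,q\}$ with $\{p\},\{q\}\notin R_F$. It suffices to show for each such step that $\{e\}\in R_F$ implies $D\triangle\{e\}\in R_F$.

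For $|D|=1$ this follows from the absence of minors with three members. In the other case $e\notin D$. If $\{p,q,e\}\notin R_F$, then an exchange from $\{p,q\}$ towards $\{e\}$ at $e$ gives, say, $\{p,e\}\in R_F$. Now $\emptyset$, $\{e\}$ and $\{p,e\}$ form a minor with exactly three members, a contradiction.

Thus $R$ is the direct sum of free ports and a delta-matroid $M$ in which no two members differ in just one port. Since $\{\emptyset,\{p,q\}\}$ is not a minor, every exchange in $M$ preserves cardinality. Hence $M$ is a matroid. By (8), it has no minor $\Theta_2$.

*We now show that the components of $M$ are uniform.* Suppose that the exchange graph of a basis $F$ has an induced path $f_1e_1f_2e_2$ with $e_1,e_2\in F$. Fix all other elements as in $F$. In the resulting minor, $e_1$ and $f_1$ are parallel and the other five pairs are bases. This minor is $\Theta_2$, which is impossible.

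So every component of every exchange graph is complete bipartite. Within a component of $M$, every exchange of every basis is therefore feasible. Hence each component is uniform, and $R$ is a flow type. □

The role of the exchange property in the next lemma goes back to Feder [5]; see also [6]. We give a direct proof for our setting.

**Lemma 3.10.** *If $R$ is not a delta-matroid, then it is NP-hard to decide whether an instance of the $\{R\}$-assignment problem has a feasible solution.*

*Proof.* Choose a violation $(X,Y,p)$ of the exchange property for which $D=X\triangle Y$ is smallest. Then $|D|\ge3$. By minimality, $D$ is the only member of $R_X$ that is contained in $D$ and contains $p$.

We reduce from three-dimensional matching with three coordinate sets of size $n$. Assign one of the three coordinates to every port in $D$, using all three. For every triple take a copy of $B(R,X)$. For every $q\in D$ and every element $x$ of the coordinate of $q$, add a plain vertex adjacent to terminal $q$ of all triples that contain $x$.

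A perfect three-dimensional matching gives a feasible solution: its blocks take state $D$, and all other blocks take state $\emptyset$.

Conversely, in a feasible solution all states are subsets of $D$, and every $q\in D$ occurs in exactly $n$ states. The $n$ states that contain $p$ are equal to $D$, so all other states are empty. The added vertices ensure that the corresponding $n$ triples cover every element exactly once. □

We can now state the classification.

**Theorem 3.11.** *Let $\Gamma$ be a finite set of types, and consider CDBP for $\Gamma$-assignments with cost coefficients in $[1,\rho]$.*

1. *If all types are generalized matroids, the threshold is $\kappa(\Gamma)\rho$. In particular, it is $\rho$ if all types are flow types.*
2. *If some type is not a flow type, the problem is NP-hard to approximate within any $\beta<\max\{3/2,\kappa(\Gamma)\}\,\rho$.*

*Proof.* Part 1 follows from Proposition 3.1, Lemma 3.2 and Theorem 3.7.

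For part 2, Lemma 3.10 allows us to assume that all types are delta-matroids. If $\kappa(\Gamma)\ge3/2$, Theorem 3.7 gives the claim. Otherwise, by Lemma 3.9, some $R\in\Gamma$ has a minor $\{\emptyset,\{p,q\}\}$.

Take a PAIP instance from Corollary 3.8 and regard its vertices as right vertices. Replace each edge $e=xy$ by a vertex of type $R$ whose ports $p$ and $q$ lead to $x$ and $y$. Fix the other ports to the values that define the minor, as in a block whose terminals have no outside edges. All new edges get cost coefficient $c_e$. Port $p$ gets weight $w_e$ and is forbidden if $e$ was forbidden. The other new edges get weight $0$.

This construction only duplicates each coordinate and adds constant coordinates. By (1), it preserves the inverse cost of every solution. □

**Corollary 3.12.** *With unit costs, CDBP for $\Gamma$-assignments is solvable in polynomial time if all types in the finite set $\Gamma$ are flow types. Otherwise it is NP-hard to approximate within any factor below $3/2$.*

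## 4 Case study: Bilevel matching and matroid intersection problems

We start with an observation that transfers hardness between network problems.

**Lemma 4.1.** *Let $\mathcal F$ be the set of minimizers of an integer vector $a$ over a family $\mathcal F'$. Consider a feasible PAIP instance on $\mathcal F$ with weights $w$, and put $W=\rho\|w\|_1$. Then PAIP on $\mathcal F'$ with weights $w+(2W+1)a$ has the same optimum.*

*Proof.* Let $F\in\mathcal F$. Its inverse cost in $\mathcal F$ is at most $W$, so an optimal modification satisfies $\|w+\delta\|_1\le2W$. The same $\delta$ makes $F$ optimal in the new instance. Conversely, a modification that works in $\mathcal F'$ also works in $\mathcal F$. So the inverse cost of $F$ is unchanged.

A solution outside $\mathcal F$ has gap at least $2W+1-\|w\|_1>W$. By (2), it cannot be optimal for PAIP. □

**Theorem 4.2.** *CDBP has threshold $3\rho/2$ for perfect matchings, for $f$-factors and for $T$-joins in general graphs.*

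*Proof.* Corollary 3.8 gives hardness for perfect matchings, and hence for $f$-factors. In a graph that has a perfect matching, the perfect matchings are the $T$-joins of minimum cardinality for $T=V$. So Lemma 4.1 gives hardness for $T$-joins.

For the upper bound we use the theorems of Edmonds and of Edmonds and Johnson [16, Chapters 25, 26, 29 and 33]. All three problems are solvable in polynomial time for arbitrary weights. Each of the three polytopes is described by equations, the bounds $0\le x\le1$, and inequalities

$$
\varphi(x)=\sum_{e\in A}x_e+\sum_{e\in B}(1-x_e)\ge1,
$$

where $A$ and $B$ partition a cut and $\varphi$ is odd on every feasible solution.

Let $d\in K_F$ with $\|d\|_\infty\le1$. If $\varphi(\chi^F)=1$, the inequality holds along the whole ray from $\chi^F$ in direction $d$. Otherwise $\varphi(\chi^F)\ge3$. Since $\chi^F+d\in[0,1]^E$, we get

$$
\varphi\big(\chi^F+\tfrac23d\big)=\tfrac13\varphi(\chi^F)+\tfrac23\varphi(\chi^F+d)\ge1 .
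$$

By (3), $\kappa(\mathcal F)\le3/2$, and Proposition 3.1 applies. □

Call a left vertex *optional* if a solution may contain at most one of its edges.

**Corollary 4.3.** *For every $k\ge1$, CDBP for assignments with optional left vertices of degree at most $k$ has threshold $k\rho$. For the family of all matchings of a bipartite graph, CDBP is NP-hard to approximate within any constant factor, even with unit costs.*

*Proof.* An optional vertex of degree $j\ge1$ has the type $R_j=\{X\subseteq Q:|X|\le1\}$, which is a generalized matroid. Apart from the bounds, its polytope has the single inequality $x(Q)\le1$, and this is tight at every member except $\emptyset$. Hence (3) gives $\kappa(R_j)=j$, and Theorem 3.11 proves the first statement.

In the hard instances, the feasible solutions are the matchings that cover the largest number of plain vertices. This number is a linear function of the matching. Lemma 4.1 therefore transfers the lower bound to the family of all matchings, for every $k$. □

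For matroids, the parameter $\kappa$ has a purely combinatorial description.

**Theorem 4.4.** *If a matroid $M$ has at least two bases, then $\kappa(M)$ is the largest $k$ such that $M$ has a minor $\Theta_k$.*

*Proof.* Let $\theta$ be this largest $k$. By (8), $\kappa(M)\ge\theta$. For the converse, Lemma 3.4 allows us to consider only pairs $(F,w)$ for which an optimal basis $F'$ differs from $F$ by one exchange.

Write $w$ as a constant vector plus $\sum_i\alpha_i\chi^{A_i}$, where $\alpha_i>0$ and the $A_i$ are the upper level sets of $w$. By the greedy algorithm, $F'$ minimizes every $\chi^{A_i}$. So $\operatorname{gap}(F,\chi^{A_i})\in\{0,1\}$ and
$$\operatorname{gap}(F,w)=\sum_i\alpha_i\operatorname{gap}(F,\chi^{A_i}).$$
By (1), $\operatorname{inv}(F,\cdot)$ is sublinear and vanishes on constant vectors. It thus suffices to show $\operatorname{inv}(F,\chi^A)\le\theta$ whenever $\operatorname{gap}(F,\chi^A)=1$.

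Restrict the exchange graph of $F$ to the elements of $F\cap A$ and the elements outside $F\cup A$. Let $e_1f_1,\dots,e_\nu f_\nu$ be a maximum matching in this graph. By König's theorem it has a vertex cover of size $\nu$. Lower the weights of the cover elements in $F$ to $0$, and raise those of the other cover elements to $1$. No improving exchange remains, so $\operatorname{inv}(F,\chi^A)\le\nu$.

Now fix all elements other than the $e_i$ and $f_i$ as in $F$, and put $S=\{e_1,\dots,e_\nu\}$. Since the gap is $1$, no basis of this minor contains two of the $f_i$. None of the $f_i$ is a loop, so they are pairwise parallel. As $S-e_i+f_i$ is a basis, so is $S-e_i+f_j$ for all $i$ and $j$. The minor is therefore $\Theta_\nu$, and $\nu\le\theta$. □

**Corollary 4.5.** *For every $k\ge1$, CDBP for common bases of two matroids without a minor $\Theta_{k+1}$, given by polynomial time independence tests, has threshold $k\rho$.*

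*Proof.* The polytope of common bases is the intersection of the two base polytopes [16, Chapter 41]. Theorem 4.4 and (3) give $\kappa\le k$, so Proposition 3.1 applies.

For the lower bound, apply Theorem 3.7 to $\Gamma=\{\Theta_k\}$. The constraints at the left vertices form one matroid, and those at the right vertices form another. All their components are copies of $\Theta_k$ or have rank one. So neither matroid has the connected minor $\Theta_{k+1}$. □

Table 1 collects the results.

| follower's problem | threshold | with unit costs | reference |
|---|---|---|---|
| assignment | $\rho$ | polynomial | Theorem 3.11 |
| perfect matching, $f$-factor, $T$-join | $3\rho/2$ | $3/2$ | Theorem 4.2 |
| assignment with optional left vertices of degree $\le k$ | $k\rho$ | $k$ | Corollary 4.3 |
| common basis of two matroids without a minor $\Theta_{k+1}$ | $k\rho$ | $k$ | Corollary 4.5 |
| bipartite matching, not necessarily perfect | no constant | no constant | Corollary 4.3 |

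Table 1: Approximation thresholds of bilevel network problems with cost coefficients in $[1,\rho]$

## 5 Conclusion

We have answered the unit-cost question of [8] for sum-type costs and followers, for every extension of the assignment problem by finitely many local constraints. Unless P = NP, flow types are the only constraints for which the leader's problem can be solved exactly in polynomial time. For generalized matroids and for perfect matchings we have also determined the best approximation factor, for every fixed range of the cost coefficients.

Two questions remain open. First, for delta-matroids that are not generalized matroids, Theorem 3.11 gives only a lower bound. Odd cycles show that a network can have a larger value of $\kappa$ than any of its vertices. We do not know whether the supremum of $\kappa$ over all networks always determines the threshold when the follower's problem is solvable in polynomial time. Second, our reduction needs assignment constraints. It does not determine thresholds for spanning trees, arborescences, paths or cuts.
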